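# Which distributions have one-liners, and at what word length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-liner generates a random variate exactly as a fixed closed-form function of finitely many uniforms. We determine which densities have one, and how long the numbers inside the formula must be. A density can be generated by some exact algorithm, with arbitrary loops, if and only if it has a one-liner that reads each uniform once, and if and only if it has a lower semicontinuous version. A single such line generates all log-concave densities, with a word length whose moments of order below two are uniformly bounded. This is sharp: for some log-concave density, the word length of every one-liner has an infinite second moment. For regular families with $d$ parameters and $s$ derivatives, the critical moment is $s/(d+1)$. In particular, the gamma $(a)$ family has a read-once one-liner of expected word length $O(1+|\log a|)$.

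**Keywords.** Random variate generation, one-liners, log-concave distributions, gamma distribution, lower bounds, Vapnik–Chervonenkis dimension.

## 1. One-liners

Let $U,U_1,\dots,V,V_1,\dots$ be independent uniform $[0,1]$ random variables. Following Devroye [5], a *one-liner* is an expression in finitely many uniforms, real constants and the parameters of the distribution, built from
$$+,\ -,\ \times,\ /,\ \mathrm{mod},\ \mathrm{round},\ \lfloor\cdot\rfloor,\ \lceil\cdot\rceil,\ |\cdot|,\ \mathrm{sign},\ \sin,\ \cos,\ \tan,\ \arctan,\ \exp,\ \log .$$
Arithmetic is exact, and the expression must be defined with probability one. Powers are formed with $\exp$ and $\log$. There are two kinds.

(i) In a *simple* one-liner, each uniform occurs only once, as in the Box–Muller formula.

(ii) In an *extended* one-liner, uniforms and intermediate results may be reused. This covers loopless programs with branches.

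The gamma and Poisson families were left open in [5]. Greaves [9, 10] found extended one-liners for them and for the binomial family, using in [10] the acceptance-complement method of Kronmal and Peterson [12]. Devroye [6] simplified the gamma construction. He also gave a loopless method for all log-concave densities with known mode, which calls a black box for the density. These constructions leave two general questions: which distributions have one-liners, and what must a one-liner cost?

Counting operations does not settle the second question, because one operation on a long number can do much work. We therefore define the *word length* of an evaluation as
$$W=\log_2\big(2+\text{largest absolute value of any subexpression}\big),$$
where $x \bmod y$ is read as $x-y\lfloor x/y\rfloor$. This random variable plays the role for one-liners that the number of iterations plays for rejection algorithms.

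Theorem 1 answers the first question for all atomless laws on the line. Theorems 2 and 3 give one-liners with short words, and Theorem 4 shows that their exponents cannot be improved.

Several ingredients are old. Generation from mixtures goes back to Marsaglia [15], and decomposition into dyadic masses to Knuth and Yao [11]. Universal formulas whose real constants store infinitely much information occur in Boshernitzan [3] and in Laczkovich and Ruzsa [13]. Digit extraction, paired with lower bounds from the Vapnik–Chervonenkis (VC) dimension, is familiar in the theory of neural networks [1, 8, 17]. That literature concerns the approximation of functions. Here the law of the output must be exact.

## 2. Tables

Write $\{x\}=x\bmod 1$ and
$$\langle x\rangle=2^{\{\log_2x\}}-1,\qquad \operatorname{logit}y=-\log(1/y-1).$$
Both expressions read their argument once. For integers $\ell,k\ge0$ and real $v\ge0$ with $k+v<2^\ell$,
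$$\langle 2^\ell+k+v\rangle=2^{-\ell}(k+v).\tag{1}$$
Thus one integer, the *code* $2^\ell+k$, specifies both a location and a scale. We store codes in a real constant.

**Lemma 1.** *Let $P_i$ and $J_i$, $i\ge i_0$, be positive integers with $2^{P_{i+1}-P_i}\ge2(J_i+1)^2$. There is $c\in(0,1)$ such that $\lfloor1/\{c2^{P_i}\}\rfloor=J_i$ for all $i\ge i_0$.*

*Proof.* Put $\Delta=P_{i+1}-P_i$. The open interval $(1/(J_i+1),1/J_i)$ is longer than $2\cdot2^{-\Delta}$, so it contains $[a_i2^{-\Delta},(a_i+1)2^{-\Delta}]$ for some integer $a_i$. Take $c=\sum_ia_i2^{-P_{i+1}}$. Then $\{c2^{P_i}\}$ lies in that closed interval. $\square$

In particular, fix $\eta>0$ and $b\geq 1$. If $i_0=i_0(\eta,b)$ is large enough, every sequence of positive integers $J_i\le bi^b$, $i\ge i_0$, can be written as
$$J_i=T(i)\overset{\rm def}{=}\Big\lfloor 1\big/\big\{c\,2^{\lfloor i^{1+\eta}\rfloor}\big\}\Big\rfloor .\tag{2}$$
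This look-up has word length $i^{1+\eta}+O(1)$, and its result depends only on the first $(i+1)^{1+\eta}$ binary digits of $c$.

If word length is ignored, no growth condition is needed.

**Lemma 2.** *One fixed expression, which reads its argument once and has two adjustable constants, represents every function $F$ from the positive integers to themselves.*

*Proof.* Choose positive integers $a_k$ with $a_{k+1}>\max(a_k,F(1),\dots,F(a_k))$, and put $b=\sum_k2^{-4^{a_k}}$. If $a_k$ is the first term exceeding $z$, then
$$h(z)\overset{\rm def}{=}-\big\lfloor\log_2\{b\,2^{2\cdot4^z}\}\big\rfloor=4^{a_k}-2\cdot4^z\ge a_k .$$
The exact power of two dividing $h(z)$ is $2^{2z+1}$, so $h$ is injective. Also, $h(h(z))\ge a_{k+1}>F(z)$. Apply Lemma 1 with $P_i=i^2$, taking $J_i=F(z)$ when $i=h(h(z))$ and $J_i=1$ otherwise. Its hypothesis holds because $J_i\le i$. $\square$

## 3. The densities that have one-liners

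An *algorithm* is a finite program with real constants, calls to the uniform source, the operations of Section 1, comparisons and jumps, which halts with probability one. Its running time is unrestricted. Densities may take the value $+\infty$.

**Theorem 1.**

*(a) For an atomless law on $\mathbb R$, the following are equivalent:*

1. *Some algorithm generates it.*
2. *It has an extended one-liner.*
3. *It has a simple one-liner.*
4. *It has a lower semicontinuous density.*

*(b) Let $\Theta$ be an open box in $\mathbb R^d$, bounded or not, and let $f_\theta$ be densities such that $(\theta,x)\mapsto f_\theta(x)$ is lower semicontinuous. This family has a simple one-liner with three uniforms. Apart from the values of four constants, the line depends only on $\Theta$.*

*Proof.* Clearly $3\Rightarrow2\Rightarrow1$, and $4\Rightarrow3$ is the case $d=0$ of (b).

**Proof of $1\Rightarrow4$.** Call a connected open subset of $(0,1)^n$ a *cell* if the following holds whenever the first $n$ uniforms lie in it: the first $n$ instructions executed are the same, and all values they compute are real analytic functions of the uniforms. A halted program is taken to idle.

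Countably many disjoint cells cover almost all of $(0,1)^n$. This follows by induction on $n$. The next operation or comparison is analytic, or locally constant, unless an analytic function hits a discrete set of exceptional values. On a cell, that function is either constant or hits the exceptional values on a closed null set. We remove this null set and pass to connected components.

The output law is therefore a countable sum of images of Lebesgue measure on cells under analytic maps. None of these maps is constant, because there are no atoms. Hence each has a nonzero gradient outside a closed null set. Near a point with nonzero gradient, the map is one coordinate of a smooth chart, so it sends a continuous weight of small compact support to a continuous density. A partition of unity now expresses the output density as a countable sum of nonnegative continuous functions. Such a sum is lower semicontinuous.

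**Proof of (b).** After a closed-form change of parameters, $\Theta=(1,2)^d$. Put
$$K=1+\Big\lfloor\sum_{j=1}^d\frac1{(\theta_j-1)(2-\theta_j)}\Big\rfloor .$$
Each level set of $K$ has compact closure in $\Theta$. We generate $Y\in(0,1)$ and return $\operatorname{logit}Y$. The required density $g_\theta(y)$ of $Y$ is again jointly lower semicontinuous.

Fix $K$ and $n$. For any $\theta_0$, lower semicontinuity provides a nonnegative step function of mass at least $1-2^{-n}$, with dyadic breakpoints and values, whose positive steps lie strictly below $g_{\theta_0}$ on closed subintervals of $(0,1)$. It stays below $g_\theta$ for $\theta$ near $\theta_0$.

By compactness, there is an integer $t=t(K,n)$, increasing in $n$, such that we can choose such a step function $r_n\le g_\theta$ knowing only $K$, $n$ and the first $t$ binary digits of each $\theta_j$.

Put $s_0=0$. Obtain $s_n$ from $s_{n-1}$ by raising the steps towards $\max(s_{n-1},r_n)$, from left to right, until the mass equals $1-2^{-n}$. On a common dyadic grid all masses remain dyadic rationals, and $s_n$ depends on the same information as $r_n$. Since $s_n\le g_\theta$, we have $s_n\uparrow g_\theta$ almost everywhere.

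Each density $2^n(s_n-s_{n-1})$ is thus an equally weighted mixture of $2^\kappa$ uniform densities on dyadic intervals, with repetitions allowed. Only finitely many such densities occur for given $K,n$, so a common $\kappa=\kappa(K,n)\ge t(K,n)$ works. By increasing $\kappa$, we make $(K,n)\mapsto\kappa$ injective. Now compute
$$N=\lceil\log_2(1/U_1)\rceil,\qquad \kappa=F_1\big((2K+1)2^N\big),$$
$$z_0=\lfloor2^\kappa(1+U_2)\rfloor,\qquad z_j=\lfloor2^{z_{j-1}}\theta_j\rfloor\quad(1\le j\le d),$$
where $F_1$ is chosen to give $\kappa(K,N)$.

Since $z_{j-1}=\lfloor\log_2z_j\rfloor$ and $\kappa=\lfloor\log_2z_0\rfloor$, the single integer $z_d$ determines $K$, $N$, enough digits of $\theta$, and the uniform index $z_0-2^\kappa$. Let $F_2(z_d)$ be the code of the interval with this index in the $N$-th mixture. As $\mathbb P\{N=n\}=2^{-n}$, identity (1) shows that $Y=\langle F_2(z_d)+U_3\rangle$ has density $g_\theta$. Lemma 2 supplies $F_1$ and $F_2$, and each uniform is read once. $\square$

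**Remark 1. Scope.** Every almost everywhere continuous density has a lower semicontinuous version. Neither the Cantor law nor the uniform law on a nowhere dense closed set of positive measure can be generated by any algorithm. Integer-valued families with probabilities $p_j(\theta)$ continuous in $\theta$ are covered by (b): use the density $p_j(\theta)$ on $(j,j+1)$, and take the floor of the output.

The numbers in this proof are enormous. We next show that they can be kept short for the classes of interest.

## 4. A universal one-liner for log-concave densities

Let $f$ be log-concave with mode $m$, and put $M=f(m)$.

> **Algorithm 1.** Generator for a log-concave density
>
> 1. $I\gets\lfloor i_0U^{-1/q}\rfloor$
> 2. return $X\gets m+M^{-1}\operatorname{logit}\langle T(I)+V_1+V_2\rangle$

This is a simple one-liner, and it never evaluates $f$. The shape of $f$ enters only through the constant $c$ in (2).

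**Theorem 2.** *For each $0<p<2$ there are constants $q,\eta,i_0,C$ with the following property. For every log-concave density $f$, some $c\in(0,1)$ makes Algorithm 1 return a variate with density $f$. If $m=0$ and $M=1$, then $\mathbb EW^p\le C$.*

General $m$ and $M$ add $O(\log(2+|m|+M+1/M))$ to the word length.

Assume that $m=0$ and $M=1$. By [4],
$$f(x)\le\min(1,e^{1-|x|}).\tag{3}$$
Let $g$ be the density of the variable $Y$ defined by $X=\operatorname{logit}Y$. A *hat* of level $\ell$ is the density of $2^{-\ell}(k+V_1+V_2)$, where $0\le k\le2^\ell-2$. Its code is $2^\ell+k$. The following lemma is proved in the appendix.

**Lemma 3.** *For $1<q<2$ there is a constant $C_q$, independent of $f$, such that $g$ is a countable mixture of hats with this property: for each $u\in(0,1]$, some set of at most $C_qu^{-1/q}$ hats, all with codes at most $C_qu^{-4}$, has total weight at least $1-u/2$.*

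*Proof of Theorem 2.* Choose $1<q<2$ and $\eta>0$ with $p(1+\eta)<q$, and an integer $i_0\ge4C_q$. For $i\ge i_0$,
$$u_i\overset{\rm def}{=}\mathbb P\{I\ge i\}=(i_0/i)^q,\qquad p_i\overset{\rm def}{=}\mathbb P\{I=i\}\le2u_i/i .$$
We charge the masses $p_{i_0},p_{i_0+1},\dots$ in turn to hats, never exceeding the weight of a hat in the mixture.

Before step $i$, the total charge is $1-u_i$. Lemma 3 with $u=u_i$ gives at most $C_qi/i_0$ hats whose uncharged weights add up to at least $u_i/2$. One of them has uncharged weight at least
$$\frac{u_ii_0}{2C_qi}\ge p_i.$$
Charge $p_i$ to this hat, and let $J_i$ be its code.

The charges sum to one, so in the limit every hat is charged exactly its weight. Also $J_i\le C_qi^8$. Taking $i_0$ large enough, independently of $f$, we may store the $J_i$ as in (2). By (1), $\langle T(I)+V_1+V_2\rangle$ has density $g$.

Finally, $W\le I^{1+\eta}+2|X|+O(1)$. The moment bound follows from $p(1+\eta)<q$ and (3). $\square$

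## 5. Smooth parametric families

Let $\Theta$ be a compact box in $\mathbb R^d$, $d\ge1$, and let $s\ge2$ be an integer. We call a family of densities $g(\theta,\cdot)$ *$s$-regular* if, for $\theta$ in a neighborhood of $\Theta$:

(i) $g(\theta,\cdot)$ is a density that vanishes outside $(0,1)$;

(ii) $g$ is $s$ times continuously differentiable in $(\theta,y)$, $y\in\mathbb R$, and
$$|\partial^\alpha g|\le A\,g^{1-|\alpha|/s},\qquad1\le|\alpha|\le s.\tag{4}$$

Condition (4) restricts $g$ only near its zeros. It is a flatness condition of the type studied in [16]. Densities on unbounded intervals are handled by a change of variable, as in Section 6.

**Theorem 3.** *Let $g$ be $s$-regular and $0<p<s/(d+1)$. The family has a one-liner with $\sup_{\theta\in\Theta}\mathbb EW^p<\infty$. For $d=1$, this one-liner is simple and uses $2s+1$ uniforms.*

After an affine change of parameters, $\Theta\subset(1,2)^d$. The generator is as follows, where $\ell_0$ is a large constant.

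> **Algorithm 2.** Generator for an $s$-regular family
>
> 1. $\Lambda\gets\ell_0+\lfloor s^{-1}\log_2(1/U)\rfloor$
> 2. $j_i\gets\lfloor2^\Lambda\theta_i-(\text{sum of }s-1\text{ fresh uniforms})\rfloor$, for $1\le i\le d$
> 3. $z\gets\lfloor2^s(j_1+V)^2\rfloor$; append $j_2,\dots,j_d$ to $z$ as blocks of $\Lambda+1$ binary digits
> 4. return $Y\gets\langle T(z)+V_1+\dots+V_s\rangle$

*Proof.* **Splines.** Let $B$ be the density of $V_1+\dots+V_s$, the cardinal B-spline of order $s$. At level $\ell$, put $h=2^{-\ell}$. An array $a(\nu)$, indexed by $\nu=(j,k)\in\mathbb Z^d\times\mathbb Z$, defines the function
$$[a]_\ell(\theta,y)=\sum_{j,k}a(j,k)\,B(y/h-k)\prod_{i=1}^dB(\theta_i/h-j_i).$$
We keep only the rows $j$ whose splines have supports meeting $\Theta$. The *mass* of row $j$ is $h\sum_ka(j,k)$. We use two standard facts.

First, $B(x)=2^{1-s}\sum_{i=0}^s\binom si B(2x-i)$. Hence $[a]_\ell=[Sa]_{\ell+1}$, where each entry of $Sa$ is a convex combination of neighboring entries of $a$, its *parents*. The row masses of $Sa$ are convex combinations of those of $a$.

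Second, there are constants $\beta_\alpha$, with $\beta_0=1$, such that the array
$$\lambda_\ell(\nu)=\sum_{|\alpha|<s}\beta_\alpha h^{|\alpha|}\partial^\alpha g(h\nu)$$
satisfies $[\lambda_\ell]_\ell=g$ whenever $g$ is a polynomial of degree below $s$ [2]. Spline coefficients are unique, so $S\lambda_\ell=\lambda_{\ell+1}$ for such polynomials. For our $g$, Taylor's theorem gives
$$|S\lambda_\ell-\lambda_{\ell+1}|\le Ch^s.\tag{5}$$

**Increasing lower bounds.** Put $r_\ell=(\lambda_\ell-Kh^s)_+$. We claim that, for a large constant $K$ and all large $\ell$,
$$Sr_\ell\le r_{\ell+1}.\tag{6}$$
Fix a node $\nu$ of level $\ell+1$, and let $\rho=g(h\nu/2)^{1/s}/h$. By (4), $g^{1/s}$ is Lipschitz. Using (4) once more, both $\lambda_{\ell+1}(\nu)$ and the values of $\lambda_\ell$ at the parents of $\nu$ equal
$$h^s\big(\rho^s+O(\rho^{s-1}+1)\big).\tag{7}$$
There are three cases.

- If no parent value exceeds $Kh^s$, then $Sr_\ell(\nu)=0$.
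- If all of them do, then (6) follows from (5) once $K(1-2^{-s})\ge C$.
- Otherwise, (7) shows that all these values are $h^s(K+O(K^{1-1/s}))$. Then $Sr_\ell(\nu)=O(K^{1-1/s})h^s$, whereas $r_{\ell+1}(\nu)\ge\big((1-2^{-s})K-O(K^{1-1/s})\big)h^s$.

This proves (6). The functions $[r_\ell]_\ell$ therefore increase. They converge to $g$ by uniform continuity, so they lie below $g$.

If $r_\ell(j,k)>0$, then the estimate (7) gives $g(hj,hk)^{1/s}\ge K^{1/s}h/2$. For large $K$, the Lipschitz property then places the support of $B(y/h-k)$ inside $(0,1)$. In particular, each row of $r_\ell$ has fewer than $1/h$ nonzero entries.

The Euler–Maclaurin formula gives
$$h\sum_k\partial^\alpha g(hj,hk)=\int\partial^\alpha g(hj,y)\,dy+O(h^{s-|\alpha|}).$$
The integral is one for $\alpha=0$ and zero otherwise. Hence every row of $r_\ell$ has mass at least $1-C_1h^s$ for some constant $C_1$.

**The table.** Put $u_\ell=\mathbb P\{\Lambda>\ell\}=2^{-s(\ell-\ell_0+1)}$. For large $\ell_0$, we have $C_1h^s\le u_\ell/2$ and $2^\Lambda\le j_i<2^{\Lambda+1}$. The length of $z$ then determines $\Lambda$, and $z$ determines $j$.

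Given $\Lambda=\ell$, row $j$ is selected with probability $\prod_iB(\theta_i/h-j_i)$. Given also $j$, the law of $z$ does not depend on $\theta$, and each value has probability at most $1/(2^{s+1}j_1)\le h/2^{s+1}$. Since $\mathbb P\{\Lambda=\ell\}=(2^s-1)u_\ell$, the weights
$$w_z=\mathbb P\{\Lambda=\ell\}\,\mathbb P\{z\mid\ell,j\}$$
are at most $u_\ell h/2$.

We maintain an array $0\le a\le r_\ell$, initially zero. At the start of level $\ell$, all its rows have mass $1-u_{\ell-1}$. For each row $j$, process its possible values of $z$ in turn. Throughout this process, the row has mass at most $1-u_\ell$, so the same row of $r_\ell-a$ has mass at least $u_\ell/2$. Some $k$ therefore satisfies
$$h\,(r_\ell-a)(j,k)\ge u_\ell h/2\ge w_z .$$
Add $w_z/h$ to $a(j,k)$ and set $J_z=2^\ell+k$. At the end of the level, every row has mass $1-u_\ell$. Replace $a$ by $Sa$ and continue, which is allowed by (6).

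Give unused addresses the value one. As $J_z\le z$ and $\ell_0$ is large, the table can be stored as in (2). By (1), the part of the output law coming from $\{\Lambda\le\ell\}$ has density $[a]_\ell(\theta,\cdot)\le g(\theta,\cdot)$, where $a$ is the array at the end of level $\ell$. Its mass tends to one, so the output has density $g(\theta,\cdot)$.

Since $z=O(2^{(d+1)\Lambda})$, we have $W=O(2^{(d+1)(1+\eta)\Lambda})$. Choose $\eta$ with $p(d+1)(1+\eta)<s$. For $d=1$, every random quantity in Algorithm 2 is used once. $\square$

## 6. Example: the gamma density

Let $G_a$ be a gamma $(a)$ random variable.

**Corollary.** *For each $p>0$, the gamma family has a simple one-liner, valid for all $a>0$, with $\mathbb EW^p\le C(1+|\log a|)^p$. For $p=1$, eight uniforms suffice.*

*Proof.* Fix an integer $s>2p$, $s\ge2$. Put $\tau=(a+1)^{-1/2}\in[0,1]$ and $Z=\tau^{-1}\log(\tau^2G_{a+1})$. The density of $Z$ is proportional to $e^{-\psi}$, where
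$$\psi(\tau,z)=\frac{e^{\tau z}-1-\tau z}{\tau^2}=z^2\int_0^1(1-v)e^{v\tau z}\,dv .$$
This defines densities for all $|\tau|\le2$. The inequality $e^x-1-x\ge\min(x^2,|x|)/e$ gives $|z|\le6\psi+C$.

We have $|\partial_\tau^i\psi|\le|z|^i\psi$ and $\partial_z\psi=z+\tau\psi$. Thus every derivative of $\psi$ is bounded by a polynomial in $\psi$. The normalizing constant is smooth and positive in $\tau$.

Define $Y$ by $Z=\kappa\operatorname{logit}Y$, with $\kappa=15s$. Its density $g(\tau,y)$ is proportional to $(1+\cosh(z/\kappa))e^{-\psi}$, so $g\le Ce^{-\psi/2}$. Each differentiation in $y$ contributes a factor $dz/dy=O(e^{|z|/\kappa})$. For $1\le|\alpha|\le s$, therefore,
$$|\partial^\alpha g|\le Cg\,(1+\psi)^Ce^{|\alpha||z|/\kappa}\le C'g\,e^{7|\alpha|\psi/\kappa}\le C''g^{1-14|\alpha|/(15s)} .$$
These derivatives tend to zero at $y=0$ and $y=1$, and (4) holds.

Generate $Y$ by Theorem 3 with $d=1$ and parameter $\tau$. With a fresh uniform $U_0$, return
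$$U_0^{1/a}\,(a+1)\exp(\kappa\tau\operatorname{logit}Y)\ \overset{\mathcal L}{=}\ U_0^{1/a}G_{a+1}\ \overset{\mathcal L}{=}\ G_a .$$
The last step adds $O(1+|\log a|+|Z|+\log(2+|\log U_0|))$ to the word length, and $Z$ has uniformly exponential tails. For $p=1$, take $s=3$. $\square$

**Remark 2. The beta law.** The expression $1/(1+G_b/G_a)$ reads each gamma variate once, so the two-parameter beta family also has a simple one-liner with short words.

## 7. Lower bounds

The following bounds apply to all one-liners, simple or extended, with any number of operations, uniforms and real constants.

**Theorem 4.**

*(a) There is a log-concave density such that every one-liner for it satisfies, for some $\gamma>0$ and all large $t$,*
$$\mathbb P\{W>t\}\ge\frac{\gamma}{t^2\log t}.$$
*In particular, $\mathbb EW^2=\infty$.*

*(b) For all $s\ge2$ and $d\ge1$, there is an $s$-regular family on $[0,1]^d$ such that every one-liner for it satisfies, for some $\gamma>0$ and all large $t$,*
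$$\int_{[0,1]^d}\mathbb P_\theta\{W>t\}\,d\theta\ge\frac{\gamma}{t^{s/(d+1)}\log^2t}.$$
*In particular, $\sup_\theta\mathbb EW^p=\infty$ for $p>s/(d+1)$.*

The proof rests on the fact that an evaluation with words of length $t$ can extract only about $t$ bits from its constants.

Fix an expression with output $X$, and regard its constants as a free vector $c$. Let $\theta$ be uniform on $[0,1]^d$, where $d=0$ is allowed. Take disjoint boxes $B_1,\dots,B_n$ in $\mathbb R^{d+1}$, real numbers $\beta_j$, and numbers $\delta_j\ge\delta\ge n^{-b}$. Call $\xi\in\{-1,1\}^n$ *cheap* if, for some $c$, the expression is almost surely defined and
$$\mathbb P\{(\theta,X)\in B_j\}=\beta_j+\xi_j\delta_j\quad\text{for all }j,\qquad\mathbb P\{W>\gamma n\}<n\delta/8 .\tag{8}$$

**Lemma 4.** *There is $\gamma>0$, depending only on the expression, such that at most a fraction $e^{-n/16}$ of all sign vectors are cheap. This holds for all $n$ beyond a threshold depending only on $b$ and the expression.*

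*Proof.* Put $t=\gamma n$, and fix one witness $c_\xi$ for each cheap $\xi$. Let $E_j(c)$ be the event that the expression is defined, $W\le t$ and $(\theta,X)\in B_j$.

Draw $N=\lceil16n/\delta^2\rceil$ independent inputs, each consisting of $\theta$ and the uniforms. By Hoeffding's inequality and a union bound over at most $n2^n$ events, there is a sample on which the frequency of every $E_j(c_\xi)$ is within $\delta/4$ of its probability. Fix this sample. The *pattern* of $c$ records which sample points belong to which $E_j(c)$.

We first count patterns. Let $r$ be the number of rounding, mod and periodic operations in the expression. For each, introduce an auxiliary integer: the rounded value, the integer quotient, or the number of complete periods in the argument. On $\{W\le t\}$, these integers have absolute value at most $2^t+1$.

With the auxiliary integers treated as real variables, the assertion that they are correct and that $E_j(c)$ occurs is a single first-order formula. Its variables are $c$, the input, the auxiliary values, $t$ and the corners of the box. It involves only field operations, $\exp$ and analytic functions restricted to compact intervals.

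The real field with these functions is o-minimal [7], and every definable family of sets in an o-minimal structure has finite VC dimension [14]. Let $D$ be this dimension for our family, indexed by $c$. By Sauer's lemma, the number of patterns is at most
$$\big(1+Nn(2^{t+1}+3)^r\big)^D\le e^{n/16},$$
provided that $\gamma$ is small and $n$ is large. Here we used that $N$ is polynomial in $n$.

Next, the pattern of $c_\xi$ nearly determines $\xi$. Put $e_j=\mathbb P\{W>t,(\theta,X)\in B_j\}$. If $e_j<\delta/2$, then the frequency of $E_j(c_\xi)$ minus $\beta_j$ has sign $\xi_j$. Since $\sum_je_j<n\delta/8$, fewer than $n/4$ indices have $e_j\ge\delta/2$.

Thus all cheap vectors with a given pattern lie in one Hamming ball of radius $n/4$. Such a ball contains at most a fraction $e^{-n/8}$ of all sign vectors. Multiplying by the number of patterns completes the proof. $\square$

*Proof of Theorem 4.* In both parts we construct a random target from independent fair signs, arranged in levels $\ell$. Conditionally on the earlier levels, we find $n=n_\ell$ boxes whose probabilities have the form (8), regardless of the later levels. The numbers $n_\ell$ grow geometrically. By Lemma 4 and the Borel–Cantelli lemma, almost surely every choice of constants that generates the target has
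$$\mathbb P\{W>\gamma n_\ell\}\ge n_\ell\delta/8\quad\text{for all large }\ell,\tag{9}$$
where $\delta$ is the bound belonging to level $\ell$. There are only countably many expressions with free constants, so one target works for all of them.

**(a)** Let $\chi$ take the values $1,-1,-1,1,-1,1,1,-1$ on the consecutive eighths of $[0,1)$. It is orthogonal to $1$, $x$ and $x^2$. Hence $H(x)=\int_0^x(x-v)\chi(v)\,dv$ satisfies
$$H(0)=H'(0)=H(1)=H'(1)=0,\qquad\int_0^1H=0,\qquad\int_0^{1/8}H=\frac1{3072}.$$
Start with $f_1(x)=6x(1-x)$ and $w_1=1$ on $[0,1]$, and put $a_\ell=1/(10\ell)$. On each grid interval $Q$ of length $8^{-\ell}$, with local coordinate $v\in[0,1)$ and random sign $\xi_Q$, define
$$w_{\ell+1}=w_\ell\big(1+a_\ell\xi_Q\chi(v)\big),\qquad f_{\ell+1}=f_\ell-12w_\ell a_\ell\xi_Q8^{-2\ell}H(v).$$
The function $w_\ell$ is constant on $Q$. Each $f_\ell$ is continuously differentiable, vanishes at $0$ and $1$, has integral one, and satisfies $f_\ell''=-12w_\ell<0$ between grid points. Since $w_\ell\le2^\ell$, the $f_\ell$ converge uniformly. The limit is a concave density on $[0,1]$, and hence log-concave.

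Whatever the signs, $w_\ell$ has mean one on $[0,1]$ and variance at most $\prod_i(1+a_i^2)-1<1/50$. By Chebyshev's inequality, at least half of the intervals $Q$ have $w_\ell\ge1/2$. Choose $n_\ell=8^\ell/2$ of them, and let the boxes be their first eighths.

All later corrections integrate to zero over these boxes. Up to a reversal of signs, their probabilities have the form (8), with $\delta=a_\ell8^{-3\ell}/512$. Thus (9) bounds $\mathbb P\{W>\gamma8^\ell/2\}$ from below by a constant times $8^{-2\ell}/\ell$. This proves (a).

**(b)** Let $g_0(y)$ be the density proportional to $(y(1-y))^{s+1}$ on $(0,1)$. It satisfies (4). Let $\phi$ be a smooth function with compact support in $(0,1)^{d+1}$, odd about $y=1/2$, with a positive integral over $\{y<1/2\}$. For a dyadic cube $Q$, let $\phi_Q$ be $\phi$ in the local coordinates of $Q$. Put
$$g(\theta,y)=g_0(y)+\epsilon\sum_{\ell\ge2}\ell^{-2}2^{-\ell s}\sum_Q\xi_Q\phi_Q(\theta,y),$$
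where $Q$ runs over the dyadic cubes of side $2^{-\ell}$ in $[0,1]^d\times[1/4,3/4]$. The series converges uniformly with all derivatives up to order $s$, and each term integrates to zero in $y$. For small $\epsilon$, the family is $s$-regular.

Take as boxes the lower halves, in the $y$ direction, of the $n_\ell=2^{\ell(d+1)-1}$ cubes of level $\ell$. Later terms integrate to zero over them. Thus (8) holds with $\delta$ a constant multiple of $\ell^{-2}2^{-\ell(s+d+1)}$. The right side of (9) is a constant multiple of $\ell^{-2}2^{-\ell s}$, which proves (b). $\square$

## 8. Extensions

Theorems 2 and 4 show that the log-concave class can be generated in one line with bounded mean word length, but not with finite variance. The black box in [6] thus provides something that no finite list of real constants can replace at the same cost.

Our one-liners hold infinite tables in their constants, and we do not claim that they compete with tuned rejection algorithms. The hard densities of Theorem 4 are random constructions. Particular families can be much cheaper than their smoothness class, as the gamma generators of [6, 10] show. Finally, our lines contain no comparisons but do use the floor function, so they are not smooth functions of the uniforms.

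**Remark 3. Open problem # 1.** What is the critical moment for log-concave densities on $\mathbb R^k$? Entropy considerations suggest $2/k$.

**Remark 4. Open problem # 2.** Can the one-liner of Theorem 3 be made simple for $d\ge2$ without lowering the critical moment?

## 9. Appendix: Proof of Lemma 3

All implied constants in the first two steps are absolute. Write $x=\operatorname{logit}y$, so that $x'(y)=2+2\cosh x$ and $g(y)=f(x)x'(y)$. By (3), $g\le4e$.

**Piecewise linear lower bounds.** We show that for each $n\ge1$ there is a piecewise linear function $r_n$, possibly discontinuous, with $O(n2^{n/2})$ pieces, such that
$$0\le r_n\le g,\qquad\int(g-r_n)=O(n2^{-n}).$$

Put $\varphi=\log f$ and $\epsilon=2^{-n}$, and use one-sided derivatives where needed. By (3), the set $\{f<\epsilon\}$ has probability $O(n\epsilon)$. The set $\{|\varphi'|>1/\epsilon\}$ has probability at most $\epsilon\int|f'|\le2\epsilon$. Set $r_n=0$ on the corresponding values of $y$.

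What remains is an interval on which $|x|=O(n)$. Cut it at integer values of $x$, where $\varphi$ crosses an integer, and where $\varphi'$ crosses $\pm1,\pm2,\pm4,\dots$. This gives $O(n)$ intervals.

On one of them, let $K=\max(1,\sup|\varphi'|)$ and $b=\sup x'(y)$. Its length in $x$ is at most $2/K$, and $x'$ varies on it by a factor of at most $e$. Its length in $y$ is therefore $\Delta=O(1/(Kb))$. Now
$$(\log g)'=\big(\varphi'(x)+2y-1\big)\,x'(y).$$
The functions $\varphi'$, $y$ and $x'$ are monotone on the interval. Hence $(\log g)'$ has supremum norm and total variation $O(Kb)=O(1/\Delta)$. Since $g\le4e$, the same holds for $g'$.

Divide the interval into $\lceil2^{n/2}\rceil$ cells of equal width $h$. If $g'$ has variation $v$ on a cell, then $g$ is within $hv$ of its chord there. Define $r_n$ as the positive part of the chord minus $hv$. The mass lost on the cell is at most $2h^2v$, so the mass lost on the interval is $O(h^2/\Delta)=O(\Delta2^{-n})$. Summing over the intervals proves the claim.

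**Linear pieces are mixtures of hats.** Let $0\le L\le4e$ be linear on $[\alpha,\beta]\subset[0,1]$ and zero elsewhere. Let $L_\ell$ be the continuous piecewise linear function on the grid $2^{-\ell}\mathbb Z$ that equals $L$ at grid points whose two neighbors lie in $[\alpha,\beta]$, and is zero at all other grid points.

Then $L_0=0$ and $L_\ell\le L$, with equality except within distance $2\cdot2^{-\ell}$ of the endpoints. A point of the next grid at which $L_\ell>0$ has both of its neighbors on that grid in $[\alpha,\beta]$. Hence $L_{\ell+1}-L_\ell$ is nonnegative at all points of the finer grid, and nonzero at $O(1)$ of them.

It follows that $L$ is almost everywhere a nonnegative combination of hats, with $O(1)$ hats per level. The total weight beyond level $\ell$ is $O(2^{-\ell})$.

**Conclusion.** Put $R_0=0$ and $R_n=\max(r_1,\dots,r_n)$. Then $g=\sum_n(R_n-R_{n-1})$ almost everywhere. The common refinement of the partitions for $r_1,\dots,r_n$ has $O(n2^{n/2})$ intervals, and on each of them $R_n$ has at most $n$ pieces. So the first $n$ differences have $O(n^22^{n/2})$ linear pieces in all.

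Decompose every piece of every difference into hats. This expresses $g$ as a mixture of hats. Those of level at most $2n$ that come from the first $n$ differences number $O(n^32^{n/2})$, and their codes are below $2^{2n+1}$. The remaining weight is
$$O(n2^{-n})+O(n^22^{n/2}4^{-n})=O(n2^{-n}).$$
Take the least $n$ for which this bound is at most $u/2$. Then $2^n=O(u^{-1}\log(2/u))$, which gives at most $C_qu^{-1/q}$ hats, with codes at most $C_qu^{-4}$. $\square$
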